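\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathscr E}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Rem}{\mathcal R}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ba}{\mathbf a}
\newcommand{\br}{\mathbf r}
\newcommand{\f}{\mathbf f}
\newcommand{\m}{\mathbf m}
\newcommand{\z}{\mathbf z}
\newcommand{\mmu}{\bm\mu}
\newcommand{\oomega}{\bm\omega}

\begin{document}
\title{The Limits of a CURE: A 3\,dB Barrier in Magnitude Magnetic Resonance Image Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Denoised magnetic resonance images are judged by the mean-squared error of the magnitude, whereas the chi-square unbiased risk estimate (CURE) measures the error of its square. We determine how closely the best member of a family of denoisers can be matched in the first sense, without a clean reference. The image is arbitrary and the denoisers need only be local. Let $n$ be the number of pixels per bit of tuning, adjusted for the window size. A CURE-weighted combination attains twice the error of the best denoiser, up to a remainder $n^{-1/2+o(1)}$ whose exponent is optimal. For every factor $C\in[1,2)$, the smallest remainder that any method can guarantee is instead $(\Gamma(C)+o(1))/\ln n$, where $\Gamma$ is the value of a Fourier extremal problem. We show that $\Gamma(1)$ is the square of Bernstein's constant and that $\Gamma(C)$ is of order $(2-C)^6$.
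\end{abstract}

\section{Introduction}
Magnetic resonance (MR) scanners trade signal-to-noise ratio for speed and resolution, so their images are routinely denoised. A clean image of the patient is not available, and the parameters of the denoiser must therefore be chosen from the noisy data. In the standard model, each pixel is a complex number observed in Gaussian noise, of which only the magnitude is kept. This magnitude is Rician, and its square is a scaled noncentral chi-square variable.

Some denoising methods work with the Rician law itself, through variance stabilization~\cite{Foi} or through likelihood-based training of a network~\cite{Jacobs}. Others denoise the squared image, whose bias is constant, and then take a square root~\cite{Nowak}. Luisier, Blu, and Wolfe~\cite{CURE} gave the second approach a tuning principle by deriving CURE, a chi-square counterpart of Stein's unbiased risk estimate~\cite{Stein}. CURE estimates the mean-squared error (MSE) of the \emph{squared} image. The results in~\cite{CURE} are nevertheless assessed, as is customary, by the peak signal-to-noise ratio (PSNR) of the \emph{magnitude}, and the map from one domain to the other is adjusted with the help of clean images. This leaves a basic question open: how much PSNR must be lost when no reference is available?

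Statistical theory suggests that the answer differs from the Gaussian one, where affine estimators can be combined so as to match the best of them up to a parametric remainder~\cite{DS}. The absolute value is not smooth, and its average over Gaussian means can be estimated only at a logarithmic rate~\cite{LNS,CL}. Cai and Low~\cite{CL} found that Bernstein's constant governs that problem for bounded means, and obtained the rate for unbounded ones. For scalar empirical Bayes rules with bounded priors, Kang, Polyanskiy, and Teh~\cite{KPT} recently proved nearly parametric regret for polynomial functions of the mean and logarithmic regret for Lipschitz functions. These regret bounds concern the leading constant one. Optimal leading constants have been studied in density estimation, where Bousquet, Kane, and Moran~\cite{BKM} showed that the best factor in total variation is two.

In this article we find the trade-off between leading constant and remainder for the magnitude MSE. Let $\Rem_C$ be the smallest number for which
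\[
\text{MSE of the method}\ \le\ C\times\text{MSE of the best denoiser}+\sigma^2\Rem_C
\]
can be guaranteed for all images, where $\sigma^2$ is the noise variance. In terms of an effective sample size $n$ defined below, we prove that
\begin{equation}\label{eq:main}
\Rem_C=\frac{\Gamma(C)+o(1)}{\ln n}\quad(1\le C<2),\qquad
\frac1{16\sqrt n}\le\Rem_C\le\frac{c\ln n}{\sqrt n}\quad(C\ge2).
\end{equation}
Here $\Gamma(C)\asymp(2-C)^6$ and $\Gamma(1)=\beta^2$, where $\beta=0.28016\ldots$ is Bernstein's constant. Coming within $10\log_{10}2\approx3$\,dB of the best denoiser thus takes polynomially many pixels in the required accuracy, while any smaller loss takes exponentially many. The factor two is attained by averaging squared estimates and taking a square root, so that this traditional strategy, suitably weighted, has the best leading constant of any method with a polynomial rate.

Section~\ref{sec:oracle} reduces the problem to a single pixel. Section~\ref{sec:two} treats $C\ge2$ and Section~\ref{sec:below} treats $C<2$. Section~\ref{sec:MR} draws the consequences for MR denoising.

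\section{Oracle Inequalities for the Magnitude MSE}\label{sec:oracle}
Fix an integer $K\ge1$, and let $\m_i=\mmu_i+\z_i\in\RR^K$ for $i=1,\dots,N$, where the $\z_i$ are independent standard Gaussian vectors. We observe $r_i=|\m_i|$ and wish to estimate $a_i=|\mmu_i|$. Thus $r_i^2\sim\chi_K^2(a_i^2)$, and $K=2$ is the Rician case with $\sigma=1$. A denoiser is a Borel map $\f:\RR_+^N\to\RR^N$, with risk
\[
\MSE(\f,\ba)=\frac1N\E\|\f(\br)-\ba\|^2 .
\]
For a single pixel, $\E_a$ denotes expectation when $|\mmu|=a$. The letter $c$ denotes positive constants that may depend on $K$ and on the auxiliary parameters $\epsilon$ and $v$ fixed below, but not on the image, its size, or the denoisers.

Let $\F=\{\f^1,\dots,\f^M\}$, $M\ge2$, be a family of denoisers with finite risks, and let $\MSE^*(\ba)=\min_j\MSE(\f^j,\ba)$ be the risk of the \emph{oracle} that chooses among them knowing $\ba$. We call $\F$ \emph{$w$-local} if the pixels can be split into $w$ classes such that no output $f_i^j$ depends on the other pixels in the class of $i$. If every output is computed from an $\ell\times\ell$ window containing its pixel, greedy coloring gives $w\le4\ell^2$. No continuity is assumed. For integers $N\ge n$, define
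\[
\Rem_C(\F)=\inf_{\hat\ba}\sup_{\ba\in\RR_+^N}\bigl\{\MSE(\hat\ba,\ba)-C\,\MSE^*(\ba)\bigr\},\qquad
\Rem_C(N,n)=\sup_{\F:\ w\log_2M\le N/n}\Rem_C(\F).
\]
The infimum is over all denoisers, not only those in $\F$. The quantity in~\eqref{eq:main} is $\Rem_C(N,n)$. Throughout, $n$ is sufficiently large, and all limits as $n\to\infty$ are uniform in $N\ge n$.

Rather than estimate the risk itself, we majorize the excess loss by a function whose expectation can be estimated accurately. Put
\[
L_0=2\sqrt{\ln n},\qquad I(r)=\bigl[\lfloor r\rfloor-L_0,\ \lfloor r\rfloor+1+L_0\bigr]\cap\RR_+ .
\]
This interval contains $r$, has length at most $L=2L_0+1$, and contains $a$ whenever $|\z|\le L_0$.

A \emph{combination rule} with nonnegative parameters $(C,\gamma,\Lambda,\delta)$ takes positive weights $p_1,\dots,p_M$ of sum one and Borel functions $f_j(r)\in I(r)$. It returns functions $t(r)\in I(r)$, $B_j(a,r)$, and $G_j(r)$ such that:
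\begin{enumerate}
\item[(R1)] $(t(r)-a)^2-C(f_j(r)-a)^2\le B_j(a,r)$ and $\sum_jp_jB_j(a,r)\le\gamma$, for all $a\in I(r)$;
\item[(R2)] $|B_j(a,r)|\le n^{1/4}(1+|a-r|)^2$, for all $a,r\ge0$;
\item[(R3)] $|G_j|\le\Lambda$ and $|\E_aG_j(r)-\E_aB_j(a,r)|\le\delta$, for all $a\ge0$.
\end{enumerate}
The outputs must depend measurably on the inputs. This will hold below, because $t$ and $B_j$ will be Borel functions of $(p,f(r),r,a)$, and $G_j$ will be obtained from such functions by integration.

The next theorem uses exponential weights with estimated losses and interleaved classes of pixels, two ideas from universal denoising and filtering~\cite{DUDE,Filter}.

\begin{theorem}\label{th:reduce}
If a combination rule with parameters $(C,\gamma,\Lambda,\delta)$, $\Lambda>0$, exists for every $M$, then
\[
\Rem_C(N,n)\le\gamma+2\delta+\Lambda\sqrt{2/n}+c/n .
\]
\end{theorem}
\begin{IEEEproof}
We process each class $S$ separately, in increasing order of its pixels. For $i\in S$, let $f_{i,j}(r)$ be the projection onto $I(r)$ of the value taken by $f_i^j$ when $r_i$ is replaced by $r$. By locality, this function is determined by the data outside $S$. Apply the rule to these functions and to the weights
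\[
p_{i,j}\propto\exp\Bigl(\eta\sum_{l\in S,\,l<i}G_{l,j}(r_l)\Bigr),\qquad\eta=\frac1\Lambda\sqrt{\frac{2\ln M}{|S|}} .
\]
Call the results $t_i,B_{i,j},G_{i,j}$, and set $\hat a_i=t_i(r_i)$. For arbitrary gains in $[-\Lambda,\Lambda]$, the exponential weights inequality~\cite[Thm.~2.2]{CBL} states that, for every $j$,
\begin{equation}\label{eq:hedge}
\sum_{i\in S}G_{i,j}(r_i)\le\sum_{i\in S}\sum_kp_{i,k}G_{i,k}(r_i)+\Lambda\sqrt{2|S|\ln M}.
\end{equation}

Given the data outside $S$ and the earlier pixels of $S$, the inputs to the rule are fixed and $r_i$ keeps its law, so (R3) applies. If $|\z_i|\le L_0$, then $a_i\in I(r_i)$, so (R1) applies and the projection does not increase the error. The complementary event contributes at most $c/n$ to the expectations of $(\hat a_i-a_i)^2$ and $\max_k|B_{i,k}(a_i,r_i)|$. This follows from (R2), the inequality $|\hat a_i-a_i|\le L+|\z_i|$, and
\[
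\E\{(1+|\z|)^2;\ |\z|>L_0\}\le c\,e^{-L_0^2/3}=c\,n^{-4/3}.
\]
Consequently,
\[
\E\{(\hat a_i-a_i)^2-C(f_i^j(\br)-a_i)^2\}\le\E G_{i,j}(r_i)+\delta+\frac cn,\qquad
\E\sum_kp_{i,k}G_{i,k}(r_i)\le\gamma+\delta+\frac cn .
\]
Combine these bounds with~\eqref{eq:hedge}, sum over the classes using $\sum_S\sqrt{|S|}\le\sqrt{wN}$, and divide by $N$.
\end{IEEEproof}

Both of our lower bounds use the following \emph{block family} $\F(u_0,u_1)$. Split the image into $H=\lfloor N/n\rfloor$ blocks of between $n$ and $2n$ pixels. Take the $2^H$ denoisers that ignore the data and return one of the constants $u_0,u_1$ on each block. This family is $1$-local and has $\log_2M\le N/n$. The bounds will hold even for estimators that see the vectors $\m_i$.

\section{CURE-Weighted Denoising Within 3\,dB of the Oracle}\label{sec:two}
\subsection{Lowpass form of the CURE identity}
We first prepare some standard deconvolution filters~\cite{SC}. Fix $\epsilon\in(0,1]$ and a radial Schwartz function $h$ on $\RR^K$ whose Fourier transform satisfies $0\le\hat h\le1$, equals one for $|\oomega|\le1$, and vanishes for $|\oomega|\ge1+\epsilon$. Let $\phi$ be the standard Gaussian density. For $\Omega\ge1$, let $h_\Omega$ and $\tilde h_\Omega$ have Fourier transforms $\hat h(\oomega/\Omega)$ and $e^{|\oomega|^2/2}\hat h(\oomega/\Omega)$, so that $\phi*\tilde h_\Omega=h_\Omega$. For any partial derivative $\partial^k$ of order $k\le2$,
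\begin{equation}\label{eq:filters}
\|\partial^kh_\Omega\|_1\le c\,\Omega^k,\qquad
\|\partial^k(\phi-h_\Omega*\phi)\|_1\le c\,e^{-\Omega^2/4},\qquad
\|\tilde h_\Omega\|_1\le c\,\Omega^{2K}e^{(1+\epsilon)^2\Omega^2/2}.
\end{equation}
The first bound follows by scaling. The other two follow from the Sobolev-norm bound $\|u\|_1\le c\|\hat u\|_{H^K}$, a consequence of the Cauchy--Schwarz inequality and Plancherel's theorem. We identify functions of $r$ with radial functions of $\m$.

\begin{lemma}\label{lem:cure}
Let $g$ be a Borel function with $g(r)$ and $rg(r)$ bounded. The radial function
\[
Ug=(Kh_\Omega+\nabla^2h_\Omega)*g-2\sum_{l=1}^K(\partial_lh_\Omega)*(m_l\,g)
\]
satisfies $\|Ug\|_\infty\le c(\Omega^2\|g\|_\infty+\Omega\|rg\|_\infty)$ and
\[
|\E_aUg(r)-\E_a\{(a^2-r^2)g(r)\}|\le c\,e^{-\Omega^2/4}(\|g\|_\infty+\|rg\|_\infty).
\]
\end{lemma}
\begin{IEEEproof}
We have $a^2-r^2=|\z|^2-2\z\cdot\m$. Differentiating the Gaussian density therefore shows that $\E_a\{(a^2-r^2)g\}$ is the expression defining $Ug$, with $\phi$ in place of $h_\Omega$, evaluated at $\mmu$. The expectation $\E_aUg$ is the same expression with $h_\Omega*\phi$ in place of $h_\Omega$. Both claims now follow from~\eqref{eq:filters}.
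\end{IEEEproof}
For smooth $g$ and without the filter, this is the identity of~\cite[Lemma~1]{CURE} in Cartesian coordinates.

\subsection{Choice of combination rule}
Lemma~\ref{lem:cure} handles functions that are affine in $a^2$. When $C=2$, majorants of this form suffice.

\begin{theorem}\label{th:two}
For every $C\ge2$, $\ \dfrac1{16\sqrt n}\le\Rem_C(N,n)\le\dfrac{c\ln n}{\sqrt n}$.
\end{theorem}
\begin{IEEEproof}
(I) \emph{Upper bound.} It suffices to take $C=2$. Omitting the argument $r$, set
\begin{equation}\label{eq:rule}
t=\Bigl(\sum_jp_jf_j^2\Bigr)^{1/2},\qquad s_j=\Bigl(2-\frac t{f_j}\Bigr)_+,\qquad B_j(a)=(s_j^2-1)a^2+t^2-f_j^2,
\end{equation}
with $s_j=0$ if $f_j=0$. Clearly $t\in I(r)$. Since $s_jf_j=(2f_j-t)_+$, expanding the squares gives
\begin{equation}\label{eq:sos}
B_j(a)-\bigl[(t-a)^2-2(f_j-a)^2\bigr]=(s_ja-f_j)^2+2a(t-2f_j)_+\ge0 .
\end{equation}
If $t>0$, the inequality $2-1/x\le x$ for $x>0$ gives $s_j\le f_j/t$. If $t=0$, all $s_j$ vanish. In both cases $\sum_jp_jB_j(a)=(\sum_jp_js_j^2-1)a^2\le0$, so (R1) holds with $\gamma=0$.

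Next, $|s_j-1|\le1$ and $|s_j-1|f_j\le|f_j-t|\le L$, whence $|s_j-1|r\le2L$. Thus $g_j=s_j^2-1$ satisfies $|g_j|\le3$ and $|rg_j|\le6L$. At $a=r$, the square in~\eqref{eq:sos} is at most $9L^2$. The last term vanishes unless $f_j<t-f_j\le L$, in which case it is at most $4L^2$. Hence $|B_j(r)|\le15L^2$.

Writing $B_j(a)=g_j(a^2-r^2)+B_j(r)$ now proves (R2). Set $G_j=Ug_j+B_j(r)$, with $\Omega=L_0$ and $\epsilon=1$. Lemma~\ref{lem:cure} gives (R3) with $\Lambda=c\ln n$ and $\delta=cL/n$, and Theorem~\ref{th:reduce} applies.

(II) \emph{Lower bound.} Take $\F(0,b)$ with $b^4=1/(4n)$. Independently on each block, with equal probabilities, let the $\mmu_i$ be all zero, or independent and uniform on the sphere of radius $b$. Then $\MSE^*=0$. For one pixel, the chi-square divergence of the second data law from the first is $\E e^{\mmu\cdot\mmu'}-1\le\cosh(b^2)-1$, where $\mmu,\mmu'$ are independent draws from the sphere. For a block it is at most $e^{nb^4}-1<1$, so the total variation distance is at most $1/2$. Since $t^2+(t-b)^2\ge b^2/2$ for every $t$, the Bayes risk at each pixel is at least $b^2/8=1/(16\sqrt n)$.
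\end{IEEEproof}

\section{Denoising Beyond the 3\,dB Barrier}\label{sec:below}
The factor two has a simple origin. A faint uniform region is hard to tell from a dark region containing a few brighter pixels with the same total energy. To compete with the oracle on the first, one must return the root-mean-square amplitude. On the second, that answer costs almost twice as much as returning zero. We now make this obstruction exact.

\subsection{An extremal problem}
For a probability law $\pi$ on $\RR_+$ with finite second moment, write $\theta(\pi)$ for its mean, $V(\pi)$ for its variance, and $\hat\pi(\xi)=\int\cos(\xi a)\,\pi(da)$. We write $\pi_0\sim\pi_1$ if $\hat\pi_0=\hat\pi_1$ on $[0,1]$. Such laws have equal second moments. With $\theta_k=\theta(\pi_k)$ and $V_k=V(\pi_k)$, let
\begin{align}
J_C(\pi_0,\pi_1)&=\min_t\max_{k=0,1}\bigl\{(t-\theta_k)^2-(C-1)V_k\bigr\}\label{eq:J1}\\
&=\max_{0\le\lambda\le1}\bigl\{\lambda(1-\lambda)(\theta_0-\theta_1)^2-(C-1)\bigl((1-\lambda)V_0+\lambda V_1\bigr)\bigr\}.\label{eq:J2}
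\end{align}
The minimum is attained between the two means, and the expressions agree by the minimax theorem. Define
\[
\Gamma(C)=\sup_{\pi_0\sim\pi_1}J_C(\pi_0,\pi_1),\qquad1\le C\le2 .
\]
This function is nonnegative, nonincreasing, and independent of $K$.

Given two laws, let $\nu$ be the even signed measure on $\RR$ whose image under $x\mapsto|x|$ is $\pi_0-\pi_1$, so that $\hat\nu=\hat\pi_0-\hat\pi_1$. Let $\kappa$ be the filter $h$ in dimension one. The next lemma turns approximate agreement of the transforms into exact agreement.

\begin{lemma}\label{lem:repair}
Let $\pi_0,\pi_1$ be supported in $[u-D,u+D]\cap\RR_+$, where $u\ge0$ and $D\ge1$, and let $\rho=\nu*\kappa$. If
\[
\zeta:=\int_\RR\bigl(1+(|x|-u)^2\bigr)|\rho(x)|\,dx\le1,
\]
then $J_C(\pi_0,\pi_1)\le\Gamma(C)+c\,\zeta D^2$.
\end{lemma}
\begin{IEEEproof}
The positive and negative parts $\rho_\pm$ have the same mass $\eta\le\zeta$. Add the image of $\rho_-$ under $x\mapsto|x|$ to $\pi_0$, add that of $\rho_+$ to $\pi_1$, and divide both sums by $1+\eta$. The resulting laws satisfy $\pi_0'\sim\pi_1'$, because $\hat\nu-\hat\rho=0$ on $[-1,1]$. For $k=1,2$, their $k$th moments about $u$ differ from the original ones by at most $2\zeta D^k$. The expression in~\eqref{eq:J2} therefore changes by at most $c\,\zeta D^2$.
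\end{IEEEproof}

Bernstein's constant is
\[
\beta=\inf_B\sup_{x\in\RR}\bigl||x|-B(x)\bigr|=0.28016\ldots,
\]
where $B$ ranges over entire functions of exponential type at most one. By a theorem of Bernstein, it is also the limit of $k$ times the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $k$; see~\cite{Revers,VC}. Part (I) below is the bandlimited form of the duality used in~\cite{LNS,CL}.

\begin{theorem}\label{th:Gamma}
We have $\Gamma(1)=\beta^2$, and there are absolute constants $c_1,c_2>0$ such that
\[
c_1(2-C)^6\le\Gamma(C)\le c_2(2-C)^6,\qquad1\le C\le2 .
\]
\end{theorem}
\begin{IEEEproof}
(I) \emph{The value at one.} By~\eqref{eq:J2}, $\Gamma(1)=\frac14\sup(\theta_0-\theta_1)^2$. Let $\pi_0\sim\pi_1$, and let $B$ have type at most one, with $\||x|-B\|_\infty=\beta'<\infty$. By the Paley--Wiener--Schwartz theorem, its spectrum lies in $[-1,1]$. Take a Schwartz function $\psi$ with spectrum in $[-1,1]$ and $\psi(0)=1$. For $0<s<1$, the Schwartz function $B(sx)\psi((1-s)x)$ has spectrum in $[-1,1]$, so its integral against $\nu$ is zero. Letting $s\to1$ gives $\int B\,d\nu=0$ by dominated convergence. Hence $|\theta_0-\theta_1|\le2\beta'$, and $\Gamma(1)\le\beta^2$.

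Conversely, let $\psi\ne0$ be a real Schwartz function with $\hat\psi=0$ on $[-1,1]$. Its positive and negative parts, normalized and mapped to $\RR_+$, give laws $\pi_0\sim\pi_1$. Thus $\bigl|\int|x|\psi\bigr|\le\sqrt{\Gamma(1)}\,\|\psi\|_1$. By the Hahn--Banach theorem, there is a function $g$ with $\|g\|_\infty\le\sqrt{\Gamma(1)}$ such that $|x|-g$ annihilates all such $\psi$. Then $|x|-g$ has spectrum in $[-1,1]$, so it agrees almost everywhere with an entire function of type at most one. Hence $\beta\le\sqrt{\Gamma(1)}$.

(II) \emph{Lower bound.} Let $q=2-C>0$, $0<b\le1$, and $s=qb/4$. Consider
\[
\pi_0=\delta_s,\qquad\pi_1=(1-s^2/b^2)\,\delta_0+(s^2/b^2)\,\delta_b .
\]
Here $\theta_0-\theta_1=s(1-q/4)$, $V_0=0$, and $V_1\le s^2$. Choosing $\lambda=q/4$ gives
\[
J_C\ge\frac{qs^2}4\bigl[(1-q/4)^3-(1-q)\bigr]\ge\frac{q^2s^2}{16}.
\]
The moments of $\nu$ of orders zero to three vanish, and $\int y^4\,d|\nu|\le2s^2b^2$. Taylor's formula yields $|\rho(x)|\le s^2b^2\sup_{|y|\le1}|\kappa^{(4)}(x-y)|$. For small $b$, Lemma~\ref{lem:repair} with $u=0$ and $D=\epsilon=1$ then gives $\Gamma(C)\ge s^2(q^2/16-cb^2)$. Take $b$ to be a small absolute multiple of $q$.

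(III) \emph{Upper bound.} As $\Gamma\le\beta^2$, we may assume that $q=2-C$ is small, and at most $1/2$. Let $\pi_0\sim\pi_1$ have $J_C>0$ and $\Delta=\theta_0-\theta_1\ge0$. Equality of second moments gives $V_1=V_0+\Delta^2+2\theta_1\Delta$. At the maximizing $\lambda$, therefore,
\[
J_C=\lambda(q-\lambda)\Delta^2-(1-q)(V_0+2\lambda\theta_1\Delta).
\]
Positivity forces $q,\lambda,\Delta>0$, and
\[
J_C\le q^2\theta_0^2,\qquad V_0\le q^2\theta_0^2,\qquad\theta_1\le q\theta_0 .
\]
It remains to show that $\theta_0\le cq^2$. Contract both laws by a common factor so that the mean of the first becomes $s=\min(\theta_0,q)$. This preserves the relation $\sim$ and the last two inequalities. In the rest of the proof, $\pi_0,\pi_1$ denote the contracted laws.

The function $F(a)=a^2-2+2\cos a$ has the same integral under both laws, and $c\min(a^2,a^4)\le F(a)\le\min(a^2,a^4)$. Splitting at $a=2s$ gives
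\[
\int F\,d\pi_0\le16s^4+4V(\pi_0)\le20q^2s^2 .
\]
Put $b=s/(2q)\le1/2$. Then $\int a^2\,d\pi_1\ge s^2$, while $\int_{a\le b}a^2\,d\pi_1\le bqs=s^2/2$. Hence $\int F\,d\pi_1\ge cb^2s^2/2$. Comparing the two integrals gives $s\le cq^2$. For small $q$ this implies $s<q$, so that $s$ is the original mean $\theta_0$.
\end{IEEEproof}

\subsection{An optimal combination rule}
The majorants will now be superpositions of cosines, which can be estimated as follows.

\begin{lemma}\label{lem:cos}
Let $\tau\ge3/\epsilon$, $\Omega=(1+\epsilon)\tau$, and $0\le\xi\le\tau$. For bounded Borel $g$, the radial function $T_\xi g=\tilde h_\Omega*\bigl[\cos(\xi|\cdot|)\,(\phi*g)\bigr]$ satisfies
\[
\|T_\xi g\|_\infty\le c\,\tau^{2K}e^{(1+\epsilon)^4\tau^2/2}\|g\|_\infty,\qquad
|\E_aT_\xi g-\cos(\xi a)\,\E_ag|\le c\,e^{-\epsilon^2\tau^2/36}\|g\|_\infty .
\]
\end{lemma}
\begin{IEEEproof}
The first bound follows from~\eqref{eq:filters}. The expectation of $T_\xi g$ is $h_\Omega*[\cos(\xi|\cdot|)(\phi*g)]$, evaluated at $\mmu$. The function $\cos(\xi|\cdot|)$ extends to the entire function $\cos(\xi\sqrt{\mathbf u\cdot\mathbf u})$ of $\mathbf u\in\mathbb C^K$. Since $|\Im\sqrt{\mathbf u\cdot\mathbf u}|\le|\Im\mathbf u|$, the Paley--Wiener--Schwartz theorem places its spectrum in the ball of radius $\xi$. Its product with $h_{\epsilon\tau/3}*\phi*g$ thus has spectrum in the ball of radius $\tau+2\epsilon\tau/3<\Omega$, and is left unchanged by $h_\Omega$. By~\eqref{eq:filters}, replacing $\phi*g$ by $h_{\epsilon\tau/3}*\phi*g$ changes each of the two compared terms by at most $c\,e^{-\epsilon^2\tau^2/36}\|g\|_\infty$.
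\end{IEEEproof}

We obtain the majorants by dualizing the two-point problem~\eqref{eq:J1}, in the spirit of~\cite{PW}.

\begin{lemma}\label{lem:dual}
Fix $C\in[1,2]$ and let $\tau$ be large. Let $I\subset\RR_+$ be a compact interval of length at most $\tau^2$. For every probability vector $p$ and every $f\in I^M$, there are $t\in I$ and functions
\[
B_j(a)=\alpha_j+\int_0^\tau b_j(\xi)\cos(\xi a)\,d\xi,\qquad|\alpha_j|,\ \|b_j\|_\infty\le\tau^{34},
\]
that satisfy (R1) on $I$ with $\gamma=\bigl((1+\epsilon)^2\Gamma(C)+c/\tau\bigr)/\tau^2$. They can be chosen as a finitely valued Borel function of $(p,f)$. Neither $c$ nor the threshold for $\tau$ depends on $I$ or $M$.
\end{lemma}
\begin{IEEEproof}
Write $d(\pi,\pi')=\int_0^\tau|\hat\pi-\hat\pi'|\,d\xi$ and $\tau_0=\tau/(1+\epsilon)$.

(I) \emph{Two laws.} Let $\pi_0,\pi_1$ be laws on $I$ with $d(\pi_0,\pi_1)\le\tau^{-28}$. Dilate them by $\tau_0$, and apply Lemma~\ref{lem:repair} with $u$ the center of $\tau_0I$ and $D=\tau^3$. Fourier inversion gives $|\rho|\le\tau^{-28}$. The decay of $\kappa$ gives $|\rho(x)|\le c\bigl||x|-u\bigr|^{-4}$ when $\bigl||x|-u\bigr|\ge2D$. Splitting the integral at $\bigl||x|-u\bigr|=\tau^7$ shows that $\zeta\le c\tau^{-7}$. Since $J_C$ scales quadratically under dilation,
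\[
J_C(\pi_0,\pi_1)\le\gamma_0:=(\Gamma(C)+c/\tau)/\tau_0^2 .
\]

(II) \emph{All laws.} Fix a law $\bar\pi$ on $I$. To each law $\pi$ on $I$ with $d(\pi,\bar\pi)\le\tau^{-28}/2$, attach the compact interval
\[
\{t\in I:\ (t-\theta(\pi))^2-(C-1)V(\pi)\le\gamma_0\}.
\]
By (I) and~\eqref{eq:J1}, any two of these intervals meet, so all of them contain a common point $t$. For the remaining laws, $(t-\theta(\pi))^2\le\tau^4\le R\,d(\pi,\bar\pi)$, where $R=2\tau^{32}$. Set $\ell_j(t,a)=(t-a)^2-C(f_j-a)^2$. Then, for every $j$ and every law $\pi$ on $I$,
\begin{equation}\label{eq:helly}
\int\ell_j(t,a)\,\pi(da)\le(t-\theta(\pi))^2-(C-1)V(\pi)\le\gamma_0+R\,d(\pi,\bar\pi).
\end{equation}

(III) \emph{Duality.} For $t\in I$, functions $g_j\in L^\infty[0,\tau]$ of norm at most $R$, and laws $\pi_j$ on $I$, put $b_j=g_j-\sum_kp_kg_k$ and $\bar\pi=\sum_jp_j\pi_j$. Consider
\[
\Phi=\sum_jp_j\Bigl[\int\ell_j\,d\pi_j-\int_0^\tau b_j\hat\pi_j\,d\xi\Bigr]
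=\sum_jp_j\Bigl[\int\ell_j\,d\pi_j-\int_0^\tau g_j(\hat\pi_j-\hat{\bar\pi})\,d\xi\Bigr].
\]
For fixed $(\pi_j)$, choosing $g_j=R\,\mathrm{sign}(\hat\pi_j-\hat{\bar\pi})$ and $t$ as in~\eqref{eq:helly} gives $\Phi\le\gamma_0$. The function $\Phi$ is convex and continuous in $(t,g)$, and affine and continuous in $(\pi_j)$. Both domains are convex and compact in the weak-$*$ topologies. By the minimax theorem~\cite{Sion}, a single $(t,g)$ achieves $\Phi\le\gamma_0$ for all $(\pi_j)$. Taking point masses shows that
\[
\alpha_j=\max_{a\in I}\Bigl[\ell_j(t,a)-\int_0^\tau b_j(\xi)\cos(\xi a)\,d\xi\Bigr]
\]
satisfies $\sum_jp_j\alpha_j\le\gamma_0$. As $\sum_jp_jb_j=0$, this proves (R1) at level $\gamma_0$. Moreover, $\|b_j\|_\infty\le4\tau^{32}$ and $|\alpha_j|\le2\tau^4+4\tau^{33}$.

Finally, add $\tau^{-3}$ to each $\alpha_j$ and take $\gamma=\gamma_0+2\tau^{-3}$. Both inequalities in (R1) now have uniform slack, so the same $t$ and $B_j$ work in a neighborhood of $(p,f)$. Finitely many such neighborhoods cover the compact set of all $(p,f)$.
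\end{IEEEproof}

\subsection{The exact remainder}
\begin{theorem}\label{th:exact}
For every $C\in[1,2)$, $\ \Rem_C(N,n)\ln n\to\Gamma(C)$ as $n\to\infty$, uniformly in $N\ge n$.
\end{theorem}
\begin{IEEEproof}
(I) \emph{Upper bound.} Let $\tau^2=(1+\epsilon)^{-5}\ln n$. For each $r$, apply Lemma~\ref{lem:dual} to $(I(r),p,f(r))$. Only countably many intervals occur, so the resulting $t(r)$, $\alpha_j(r)$, and $b_j(\xi,r)$ are Borel. Condition (R1) holds, and so does (R2), since $|B_j|\le2\tau^{35}$. Set
\[
G_j(r)=\alpha_j(r)+\int_0^\tau T_\xi[b_j(\xi,\cdot)](r)\,d\xi .
\]
Lemma~\ref{lem:cos} gives (R3) with $\Lambda=c\,\tau^{35+2K}n^{1/(2+2\epsilon)}$ and $\delta=c\,\tau^{35}e^{-\epsilon^2\tau^2/36}$. Both $\Lambda/\sqrt n$ and $\delta$ are $o(1/\ln n)$. Theorem~\ref{th:reduce} yields $\limsup\Rem_C(N,n)\ln n\le(1+\epsilon)^7\Gamma(C)$, and $\epsilon$ is arbitrary.

(II) \emph{Two indistinguishable priors.} Fix $\pi_0\sim\pi_1$, a maximizer $\lambda$ in~\eqref{eq:J2}, and $v\in(0,1)$. Now put $s^2=v/(1-v)$ and $\tau=\sqrt{\ln n}/v$. Let $P_k$ be the law of $a\mathbf u/\tau$, where $a$ has law $\pi_k$ and $\mathbf u$ is an independent uniform unit vector. Its Fourier transform is $\E\hat\pi_k(|\oomega\cdot\mathbf u|/\tau)$, so $\hat P_0=\hat P_1$ for $|\oomega|\le\tau$. Writing $\phi_v$ for the density of $\mathcal N(0,v\,\mathbf{Id})$, we obtain
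\[
\|\phi_v*(P_0-P_1)\|_\infty\le c\,\zeta,\qquad\zeta:=\tau^Ke^{-v\tau^2/2}.
\]
Let $W(\mmu)=e^{-|\mmu|^2/(2s^2)}$ and $Z_k=\int W\,dP_k$. Completing the square gives
\[
\phi(\m-\mmu)W(\mmu)=(2\pi s^2)^{K/2}\,\phi_{1+s^2}(\m)\,\phi_v(\mmu-v\m).
\]
Hence $|\phi*(WP_0-WP_1)|\le c\,\zeta\,\phi_{1+s^2}$ pointwise and, by integration, $|Z_0-Z_1|\le c\,\zeta$. Define the priors
\[
\Pi_k=(1-\tau^{-3})\bigl[WP_k+(1-Z_k)\delta_0\bigr]+\tau^{-3}\,\mathcal N(0,s^2\mathbf{Id}).
\]
Since $\phi\le c\,\phi_{1+s^2}$, the data densities $Q_k=\phi*\Pi_k$ satisfy $|Q_0-Q_1|\le c\,\zeta\,\phi_{1+s^2}$. Also $Q_0\ge\tau^{-3}\phi_{1+s^2}$. Therefore
\[
\int\frac{(Q_1-Q_0)^2}{Q_0}\le c\,\tau^{2K+3}n^{-1/v}=o(1/n),
\]
and their products over at most $2n$ pixels are $o(1)$ apart in total variation. By dominated convergence, the law of $\tau|\mmu|$ under $\Pi_k$ tends to $\pi_k$ in total variation, together with its first two moments. The Gaussian component contributes only $O(1/\tau)$ to these moments.

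(III) \emph{Lower bound.} Take the block family $\F(\theta_0/\tau,\theta_1/\tau)$. Give the blocks independent labels $k$, equal to $1$ with probability $\lambda$ and to $0$ otherwise. Draw the pixels of each block independently from $\Pi_k$. The oracle does at least as well as the denoiser that matches the labels, so
\begin{equation}\label{eq:orc}
\tau^2\,\E\,\MSE^*(\ba)\le(1-\lambda)V_0+\lambda V_1+o(1).
\end{equation}

Fix a pixel $i$ and let $\bar\pi=(1-\lambda)\pi_0+\lambda\pi_1$. Replace $\m_i$ by an independent standard Gaussian vector, and the other data in its block by independent draws from $Q_0$. This changes the joint law of $a_i$ and the data by $o(1)$ in total variation, by (II) and because $\E|\mmu_i|\to0$. After the replacement, $a_i$ is independent of all the data. Projection onto $[0,T]$ is a contraction and makes the loss bounded, so for every estimator and every fixed $T$,
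\[
\tau^2\,\E(\hat a_i-a_i)^2\ge\mathrm{var}_{\bar\pi}\{\min(a,T)\}-o(1),
\]
uniformly in $i$ and in the estimator. As $T\to\infty$, this variance tends to
\[
V(\bar\pi)=\lambda(1-\lambda)(\theta_0-\theta_1)^2+(1-\lambda)V_0+\lambda V_1 .
\]
A supremum over images dominates the prior average. Subtracting $C$ times~\eqref{eq:orc} thus gives $\liminf\Rem_C(N,n)\ln n\ge v^2J_C(\pi_0,\pi_1)$. Let $v\to1$ and take the supremum over $\pi_0\sim\pi_1$.
\end{IEEEproof}
Theorems~\ref{th:two}, \ref{th:Gamma}, and~\ref{th:exact} together prove~\eqref{eq:main}.

\section{Application to Magnitude MR Image Denoising}\label{sec:MR}
For a known noise level $\sigma$, all remainders are multiplied by $\sigma^2$. Single-coil data have $K=2$, and sum-of-squares data from independent coils of equal noise level have $K$ equal to twice the number of coils.

\subsection{Tuning a given algorithm}
Consider a linear expansion of thresholds with finite filters, as in~\cite{CURE}, followed by a pointwise map to the magnitude domain, or consider a convolutional network. Quantizing $d$ parameters to $b$ bits gives a local family with $\log_2M\le db$. The limits above apply to each such family individually, as soon as it can output constants.

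\begin{corollary}
Let $\F_N$ be $w$-local with $w\log_2M=N^{o(1)}$. Suppose that it contains the constant denoisers with levels on a grid of $[0,1]$ of mesh $o(1/\sqrt{\ln N})$. Then
\[
\Rem_C(\F_N)=\frac{\Gamma(C)+o(1)}{\ln N}\quad(1\le C<2),\qquad\Rem_2(\F_N)\le N^{-1/2+o(1)}.
\]
\end{corollary}
\begin{IEEEproof}
The upper bounds are Theorems~\ref{th:two} and~\ref{th:exact} with $n=N^{1-o(1)}$. For the lower bound, use a single block of $N$ pixels in the proof of Theorem~\ref{th:exact}. Moving the two levels by $o(1/\tau)$ does not affect~\eqref{eq:orc}.
\end{IEEEproof}
In particular, the worst-case cost in MSE of having no reference is $(\beta^2+o(1))\sigma^2/\ln N$, with $\beta^2\approx0.0785$.

\subsection{The loss in PSNR}
Differences in PSNR correspond to ratios of errors. If errors below a floor $D>0$ are considered negligible, the best ratio that can be guaranteed is
\[
\mathcal L(D)=\sup_{\F:\ w\log_2M\le N/n}\ \inf_{\hat\ba}\ \sup_{\ba}\frac{\MSE(\hat\ba,\ba)}{\MSE^*(\ba)+D}.
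\]

\begin{corollary}
Let $n\to\infty$, with $D$ depending on $n$.
\begin{enumerate}
\item If $D\ln n\to\infty$, then $\limsup\mathcal L(D)\le1$.
\item If $D\ln n\to d\in(0,\beta^2)$, then $\mathcal L(D)$ tends to the unique $C\in(1,2)$ with $\Gamma(C)=Cd$.
\item If $D\ln n\to0$ and $D\sqrt n/\ln n\to\infty$, then $\mathcal L(D)\to2$.
\item If $D\sqrt n\to0$, then $\mathcal L(D)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
We have $\mathcal L(D)\le C$ if $\Rem_C(N,n)<CD$, and $\mathcal L(D)\ge C$ if $\Rem_C(N,n)>CD$. As a finite-valued supremum of affine functions, $\Gamma$ is continuous on $[1,2]$. It is nonincreasing from $\beta^2$ to $0$. All four claims now follow from~\eqref{eq:main}.
\end{IEEEproof}
The unavoidable loss is thus $3.01$\,dB over the whole range $\ln n/\sqrt n\ll D\ll1/\ln n$.

\subsection{Comparison with direct CURE minimization}
Minimizing the original CURE does not achieve any finite factor. Let half of the image equal $0$ and half equal $A\ge1$, and consider the two denoisers that return $(0,A+1/A)$ and $(1,A)$ on these halves. Their squared-domain risks are $(2+A^{-2})^2/2$ and $1/2$. By the law of large numbers, CURE selects the second with probability tending to one as $N\to\infty$. Yet their magnitude risks are $1/(2A^2)$ and $1/2$. The multipliers $s_j^2-1$ in~\eqref{eq:rule} remove this overemphasis on bright pixels.

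\section{Conclusion}
We have determined how well local denoisers of magnitude MR images can be tuned without a reference. The CURE identity, applied to suitable multipliers, brings a root-mean-square combination within 3\,dB of the oracle at an essentially optimal polynomial rate. Any smaller loss entails a logarithmic remainder, whose exact constant is $\Gamma(C)$.

These statements are asymptotic and worst-case over all images, and they assume a known noise level. Restricted classes of images, such as smooth or uniformly bounded ones, may admit smaller remainders. Our procedures also keep one weight per denoiser, and the rule for $C<2$ is obtained by duality rather than in closed form. Efficient implementations for large families, and their evaluation on acquired data, remain to be developed.

\end{document}
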